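\documentclass[runningheads, envcountsame, a4paper]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{cite}

\newcommand{\post}{\mathit{post}^*}
\newcommand{\pre}{\mathit{pre}^*}
\newcommand{\fp}{\mathit{fp}}
\newcommand{\code}{\mathit{code}}
\newcommand{\Pad}{\mathit{Pad}}
\newcommand{\lt}{\mathtt{t}}
\newcommand{\lc}{\mathtt{c}}
\newcommand{\lb}{\mathtt{b}}

\title{Regular Reachability in Pushdown Systems with an Upper Stack is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Regular Reachability in Pushdown Systems with an Upper Stack}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Pushdown systems with an upper stack (UPDSs) model a call stack whose popped symbols stay in memory until a push overwrites them. Pommellet, Diaz, and Touili proved that their set of successors $\post$ is context-sensitive, so that reachability of one given configuration is decidable. For a regular set of targets, they gave approximations only. We prove that reachability between two regular sets of configurations, given by finite automata, is decidable and PSPACE-complete. The lower bound holds with one control state, one starting configuration, and a fixed target set. We also show that reachability of one given configuration is P-complete, and that, for a fixed UPDS and a fixed regular set, both $\post$ and $\pre$ belong to LOGCFL, hence are deterministic context-sensitive. Finally, we show that reachability becomes undecidable if the system may test whether its upper stack is empty.

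\keywords{pushdown systems, reachability analysis, upper stack, computational complexity}
\end{abstract}

\section{Introduction}

When a procedure returns, its frame is not erased. The stack pointer moves, and the old data can still be found next to it until another call reuses the same addresses. A pushdown system (PDS) forgets this data. In order to keep it, Pommellet, Diaz, and Touili \cite{PDT} introduced \emph{pushdown systems with an upper stack} (UPDSs). In their model, a pop moves a symbol from the usual \emph{lower stack} to a write-only \emph{upper stack}, and a push destroys the nearest symbol of the upper stack.

They showed that the sets $\post(\mathcal{C})$ and $\pre(\mathcal{C})$ of successors and predecessors of a regular set of configurations $\mathcal{C}$ can fail to be regular. Their main positive result is that $\post(\mathcal{C})$ is context-sensitive. It is thus decidable whether \emph{one given} configuration is reachable. They also observed that their argument does not apply to $\pre$.

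A safety property, however, usually forbids infinitely many configurations, for instance all those in which a given value lies just above the stack pointer. One then has to solve the \emph{regular reachability problem}: given a UPDS and regular sets $\mathcal{C}$ and $\mathcal{X}$, is $\post(\mathcal{C}) \cap \mathcal{X}$ nonempty? Context-sensitivity does not answer this question, because emptiness is undecidable for context-sensitive languages. The analyses of \cite{PDT} therefore rely on an under-approximation of $\pre$ and an over-approximation of $\post$, and may be inconclusive. To our knowledge, the decidability of the problem has remained open.

We prove the following results, where regular sets are given by nondeterministic finite automata:
\begin{itemize}
\item the regular reachability problem is PSPACE-complete; it is already PSPACE-hard for one control state, one starting configuration, and a fixed target set (Theorem \ref{th:main});

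\item if a regular set is reachable, then it contains a reachable configuration of at most exponential length (Theorems \ref{th:short} and \ref{th:upper});

\item reachability of one given configuration is P-complete (Theorem \ref{th:single}); for a fixed UPDS and a fixed regular set, both $\post$ and $\pre$ are in LOGCFL, hence recognizable in deterministic space $O(\log^2 n)$ (Theorem \ref{th:logcfl});

\item reachability is undecidable if runs must stay within a given regular set, even one that only tests the upper stack for emptiness (Theorem \ref{th:undec}).
\end{itemize}

The main difficulty is to bound the length of a witness. The final upper stack is made of pieces written at different times, and a call contributes only if it goes deeper than all later calls. Shortening one part of a run may thus uncover symbols written by another. We show that, once enough of the cells used by a call are due to be overwritten, their number essentially matters only modulo a period. We then bound separately the depth and the width of a minimal witness.

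\smallskip
\noindent
{\bf Paper outline.}
Section \ref{sec:model} recalls the model. Section \ref{sec:prop} describes the words that a run leaves on the upper stack. Section \ref{sec:upper} bounds the length of witnesses and gives the algorithm, and Section \ref{sec:lower} proves the matching lower bound. Section \ref{sec:cons} deals with single configurations and with tests. Applications, related work, and a conclusion follow in Sections \ref{sec:app}, \ref{sec:rel}, and \ref{sec:conc}.

\section{Pushdown systems with an upper stack}
\label{sec:model}

\begin{definition}[Pommellet et al. \cite{PDT}]
A \emph{UPDS} $\mathcal{P} = (P, \Gamma, \Delta)$ consists of a finite set $P$ of control states, a finite stack alphabet $\Gamma$, and a finite set $\Delta$ of rules $(p, \gamma) \rightarrow (p', w)$, where $p, p' \in P$, $\gamma \in \Gamma$, $w \in \Gamma^*$, and $|w| \leq 2$.
\end{definition}

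A \emph{configuration} $\langle p, w_u, w_l \rangle$ is made of a control state, an upper stack $w_u \in \Gamma^*$, and a lower stack $w_l \in \Gamma^*$. Its \emph{length} is $|w_u w_l|$. Let $w^-$ be the word $w$ without its last letter, with $\varepsilon^- = \varepsilon$. The three kinds of rules act as follows:
\begin{description}
\item[Switch rules:] $(p, \gamma) \rightarrow (p', \gamma')$ leads from $\langle p, w_u, \gamma w_l \rangle$ to $\langle p', w_u, \gamma' w_l \rangle$.
\item[Pop rules:] $(p, \gamma) \rightarrow (p', \varepsilon)$ leads from $\langle p, w_u, \gamma w_l \rangle$ to $\langle p', w_u \gamma, w_l \rangle$.
\item[Push rules:] $(p, \gamma) \rightarrow (p', \gamma' \gamma'')$ leads from $\langle p, w_u, \gamma w_l \rangle$ to $\langle p', w_u^-, \gamma' \gamma'' w_l \rangle$.
\end{description}
We write $c \Rightarrow c'$ if a finite run leads from $c$ to $c'$. The set $\post(\mathcal{P}, \mathcal{C})$ contains the configurations reachable from $\mathcal{C}$, and $\pre(\mathcal{P}, \mathcal{C})$ those from which $\mathcal{C}$ is reachable.

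Let $\bar{\Gamma}$ and $\hat{\Gamma}$ be disjoint copies of $\Gamma$, and let $w^R$ be the reversal of a word $w$. As in \cite{PDT}, a set $\mathcal{C}$ of configurations is \emph{regular} if, for each $p \in P$, the language $\{ \bar{w}_u w_l \mid \langle p, w_u, w_l \rangle \in \mathcal{C} \}$ is accepted by a finite automaton $\mathcal{A}_p$. These automata are the representation of $\mathcal{C}$; they may be nondeterministic, and we assume that they have no $\varepsilon$-transitions. It will be convenient to read a configuration from the other end, so we set
\[
\code(\langle p, w_u, w_l \rangle) = (w_u \, \hat{w}_l \, p)^R .
\]
An automaton for $\code(\mathcal{C})$ is obtained from the automata $\mathcal{A}_p$ in polynomial time.

\section{Reachability properties}
\label{sec:prop}

\subsection{Runs that empty the lower stack are enough}

We first move the whole target configuration to the upper stack. The first two steps of the construction below come from the reduction to a single starting configuration in \cite{PDT}.

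\begin{lemma}
\label{lm:normal}
Given a UPDS $\mathcal{P}$ and a regular set $\mathcal{C}$, we can compute in polynomial time a UPDS $\mathcal{P}'$ with states $p_\$, p_f$ and a stack symbol $\$$ such that
\[
\{ w^R \mid \langle p_\$, \varepsilon, \$ \rangle \Rightarrow \langle p_f, w, \varepsilon \rangle \text{ in } \mathcal{P}' \} = \code(\post(\mathcal{P}, \mathcal{C})).
\]
\end{lemma}

\begin{proof}
The stack alphabet is the disjoint union $\Gamma \cup \bar{\Gamma} \cup \hat{\Gamma} \cup P \cup \{\$\}$. A run has four steps.
\begin{description}
\item[Loading:] the system chooses $p \in P$ and follows an accepting path of $\mathcal{A}_p$ backwards, pushing the letters it reads. It then enters a new state with an empty upper stack and a lower stack $\bar{w}_u w_l \$$, where $\langle p, w_u, w_l \rangle$ is an arbitrary element of $\mathcal{C}$.
\item[Setting the upper stack:] as long as the top symbol is some $\bar{a}$, the system switches it to $a$ and pops it, using an intermediate state. It then switches to $\langle p, w_u, w_l \$ \rangle$.
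\item[Simulating:] the system applies rules of $\mathcal{P}$, none of which reads $\$$.
\item[Unloading:] from any configuration $\langle p', w'_u, w'_l \$ \rangle$ with $p' \in P$, the system may switch to a new state that remembers $p'$. It then switches each symbol $a$ of $w'_l$ to $\hat{a}$ and pops it. Finally, it switches $\$$ to $p'$ and pops it while moving to $p_f$.
\end{description}
The last step contains no push, so it ends with the upper stack $w'_u \hat{w}'_l p'$. \qed
\end{proof}

We call $p_\$$ and the states that simulate the automata $\mathcal{A}_p$ \emph{loading states}. The other states, and the rules that leave them, do not depend on $\mathcal{C}$. These rules never lead to a loading state, and no pop rule does.

\subsection{The footprint of a run}

We use the classical translation of a pushdown system into a grammar. The \emph{variables} are the triples $[p \gamma q]$ of two states and a stack symbol, and the productions are
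\[
\begin{array}{ll}
{[p \gamma q]} \rightarrow \gamma & \text{ for a rule } (p, \gamma) \rightarrow (q, \varepsilon), \\
{[p \gamma q]} \rightarrow [p' \gamma' q] & \text{ for a rule } (p, \gamma) \rightarrow (p', \gamma'), \\
{[p \gamma q]} \rightarrow [p' \gamma' r] \, [r \gamma'' q] & \text{ for a rule } (p, \gamma) \rightarrow (p', \gamma' \gamma'') \text{ and a state } r.
\end{array}
\]
The upper stack has no influence on which rules are enabled. Hence, as for a PDS, the derivation trees of $[p \gamma q]$ describe the runs that start in state $p$ with $\gamma$ on top, stop as soon as the lower stack is shorter than it was initially, and are then in state $q$. We discard the variables that have no derivation tree, and denote by $N$ the number of those that remain.

We view the word $(w_u w_l)^R$ as a \emph{tape} with cells $0, 1, 2, \dots$ A pop leaves the tape unchanged, and a switch rewrites the cell of the top symbol. A push writes $\gamma''$ in this cell and $\gamma'$ in the next one, extending the tape if necessary.

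For a word $u$, let $u_{\geq k}$ be $u$ without its first $k$ letters, or $\varepsilon$ if $|u| \leq k$. The \emph{footprint} $\fp(t)$ of a derivation tree $t$ is a nonempty word, defined according to the production at the root:
\[
\fp(t) =
\begin{cases}
a & \text{for } A \rightarrow a, \\
\fp(t_B) & \text{for } A \rightarrow B, \\
\fp(t_C) \cdot \fp(t_B)_{\geq |\fp(t_C)| - 1} & \text{for } A \rightarrow BC,
\end{cases}
\]
where $t_B$ and $t_C$ are the subtrees of $B$ and $C$.

\begin{lemma}
\label{lm:fp}
If the run described by $t$ starts with its top symbol in cell $i$, then it leaves $\fp(t)$ in the cells $i, \dots, i + |\fp(t)| - 1$ and changes no other cell.
\end{lemma}

\begin{proof}
We use induction on $t$. The first two cases are immediate. For $A \rightarrow BC$, the run of $t_B$ leaves $\fp(t_B)$ from cell $i + 1$ onwards. The run of $t_C$ then leaves $\fp(t_C)$ from cell $i$ onwards, and so overwrites the first $|\fp(t_C)| - 1$ letters of $\fp(t_B)$, or all of them if there are fewer. \qed
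\end{proof}

For instance, $\fp(t_B) = abcd$ and $\fp(t_C) = xy$ give $\fp(t) = xybcd$. Note that the \emph{later} part of the run comes \emph{first} in the footprint. For $k \geq 0$, we define
\[
L(A, k) = \{ \fp(t)_{\geq k} \mid t \text{ is a derivation tree of } A \}.
\]
We call $k$ the \emph{mask}: it is the number of cells that later parts of the run will overwrite. By Lemma \ref{lm:fp},
\begin{equation}
\label{eq:root}
L([p \gamma q], 0) = \{ w^R \mid \langle p, \varepsilon, \gamma \rangle \Rightarrow \langle q, w, \varepsilon \rangle \}.
\end{equation}
For a production $A \rightarrow BC$, we have
\begin{equation}
\label{eq:push}
\fp(t)_{\geq k} = u \cdot \fp(t_B)_{\geq k + |u| - 1}, \quad \text{where } u = \fp(t_C)_{\geq k}.
\end{equation}
This is checked separately for $k < |\fp(t_C)|$ and $k \geq |\fp(t_C)|$, using $k + |u| = \max(k, |\fp(t_C)|) \geq 1$.

\begin{lemma}
\label{lm:erase}
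Let $\eta(A)$ be the least length of a footprint of $A$. Then $\varepsilon \in L(A, k)$ if and only if $k \geq \eta(A)$. Moreover, $\eta(A) \leq N$, and $\eta$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
The equivalence is obvious. In the three cases of the definition, $|\fp(t)|$ is $1$, $|\fp(t_B)|$, and $\max(|\fp(t_C)|, 1 + |\fp(t_B)|)$. These expressions are monotone, and a subtree never has a longer footprint than the whole tree. The minimum is therefore reached by a tree in which no variable occurs twice on a branch. It is at most $N$, and is found by $N$ rounds of fixed point iteration. \qed
\end{proof}

\subsection{Summaries}

We now fix a finite automaton $\mathcal{A}$ with a set of states $Q$ and no $\varepsilon$-transitions. By Lemma \ref{lm:normal} and (\ref{eq:root}), regular reachability amounts to deciding whether $\mathcal{A}$ accepts a word of $L(S, 0)$, where $S = [p_\$ \, \$ \, p_f]$ and $\mathcal{A}$ recognizes $\code(\mathcal{X})$. If $S$ has been discarded, the answer is negative.

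A \emph{summary} is a tuple $(A, k, q, q', d)$, where $k$ is its mask and $d$ its \emph{length}. It is \emph{valid} if some word of $L(A, k)$ of length $d$ labels a path from $q$ to $q'$ in $\mathcal{A}$. By (\ref{eq:push}) and induction on derivation trees, the valid summaries are exactly those that have a finite \emph{proof} built from the following rules:
\begin{description}
\item[(Pop)] For $A \rightarrow a$, infer $(A, 0, q, q', 1)$ if $\mathcal{A}$ has a transition $q \xrightarrow{a} q'$, and infer $(A, k, q, q, 0)$ if $k \geq 1$.
\item[(Switch)] For $A \rightarrow B$, infer $(A, k, q, q', d)$ from $(B, k, q, q', d)$.
\item[(Push)] For $A \rightarrow BC$, infer $(A, k, q, q', d_1 + d_2)$ from the \emph{first premise} $(C, k, q, r, d_1)$ and the \emph{second premise} $(B, k + d_1 - 1, r, q', d_2)$.
\end{description}
Neither $d$ nor $k + d$ is larger in a premise than in the conclusion. The mask $k$ alone, however, can grow.

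\section{Deciding regular reachability}
\label{sec:upper}

\subsection{Large masks behave periodically}

The \emph{dependency graph} has the variables as vertices. A production $A \rightarrow B$ yields an edge of weight $0$ from $A$ to $B$. A production $A \rightarrow BC$ yields an edge of weight $1$ from $A$ to $B$ and an edge of weight $0$ from $A$ to $C$. A variable is \emph{recurrent} if it lies on a simple cycle of positive weight.

A \emph{period} is a positive integer that is divisible by the weight of every simple cycle of positive weight. For instance, $N!$ is a period. We fix a period $\pi$. Throughout this section, $\equiv$ stands for congruence modulo $\pi$, and
\[
K = 2N + 1, \qquad T = K + 1 + (N |Q|^2 \pi^2 + 1) \pi .
\]

\begin{lemma}
\label{lm:pump}
If $k \geq K$, then $L(A, k) \subseteq L(A, k + \pi)$ for every variable $A$.
\end{lemma}

\begin{proof}
Suppose that there is an edge of weight $i$ from $A$ to $A'$, and that $k > N$. Then $L(A', k) \subseteq L(A, k + i)$. Indeed, this is clear for a production $A \rightarrow B$. For $A \rightarrow BC$, it follows from (\ref{eq:push}), because the other variable of the production has a mask of at least $N$ and can contribute $\varepsilon$ by Lemma \ref{lm:erase}. By going around a cycle several times, we get $L(A, k) \subseteq L(A, k + \pi)$ whenever $A$ is recurrent and $k > N$.

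Let $\rho(A)$ be the greatest weight of a walk that starts in $A$ and has no recurrent vertex, except possibly its last one. A closed walk without recurrent vertices splits into simple cycles of weight $0$, so $\rho(A) \leq N$. If $A$ is not recurrent and has an edge of weight $i$ to $A'$, then $\rho(A') \leq \rho(A) - i$.

We prove by induction on a derivation tree $t$ of $A$ that $\fp(t)_{\geq k} \in L(A, k + \pi)$ for all $k > N + \rho(A)$. We may assume that $A$ is not recurrent.
\begin{description}
\item[Basis:] for $A \rightarrow a$, both masks leave the word $\varepsilon$.
\item[Induction step:] the case $A \rightarrow B$ is immediate. For $A \rightarrow BC$, write $\fp(t)_{\geq k} = uv$ as in (\ref{eq:push}). We have $k > N + \rho(C)$ and $k + |u| - 1 > N + \rho(B)$. Hence $u \in L(C, k + \pi)$ and $v \in L(B, k + \pi + |u| - 1)$, so that $uv \in L(A, k + \pi)$. \qed
\end{description}
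\end{proof}

The converse inclusion is false in general, since a larger mask may allow longer words. The next lemma shows that we can still lower a large mask if we accept a shorter word.

\begin{lemma}
\label{lm:stable}
Let $k, k' \geq T - 1$ and $k \equiv k'$. If $(A, k, q, q', d)$ is valid, then $(A, k', q, q', d')$ is valid for some $d' \leq d$ such that $d' \equiv d$.
\end{lemma}

\begin{proof}
The \emph{class} of a valid summary $(A, k, q, q', d)$ with $k \geq K$ is the tuple $(A, k \bmod \pi, q, q', d \bmod \pi)$. There are at most $N |Q|^2 \pi^2$ classes. Let $\mu(\kappa)$ be the least length of a summary of class $\kappa$, and call the summaries of this class and this length \emph{optimal}.

For $j \geq 1$, let $Z_j$ be the set of classes that have an optimal summary with a mask of at most $K + j\pi$. By Lemma \ref{lm:pump}, a class in $Z_j$ has an optimal summary for every mask $\geq K + j\pi$ with the right residue. It is therefore enough to show that $Z_j$ contains every class when $j = N |Q|^2 \pi^2 + 1$. As $Z_j \subseteq Z_{j+1}$, we only have to prove that this inclusion is strict whenever some class is not in $Z_j$.

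Among all proofs of optimal summaries whose class is not in $Z_j$, choose one with the fewest nodes. Let $(A, k, q, q', d)$ be its conclusion and $\kappa$ its class. Then $k > K + j\pi$. The last rule is not (Pop), since this rule would also apply with a congruent mask between $K$ and $K + \pi$.

Suppose that the last rule is (Push), with premises $(C, k, q, r, d_1)$ and $(B, k + d_1 - 1, r, q', d_2)$. Their masks are at least $K$, so they have classes $\kappa_1$ and $\kappa_2$. By Lemma \ref{lm:pump}, optimal summaries of these two classes can be combined by (Push) at any large enough mask congruent to $k$. Thus
\[
\mu(\kappa) \leq \mu(\kappa_1) + \mu(\kappa_2) \leq d_1 + d_2 = \mu(\kappa),
\]
and both premises are optimal. They have smaller proofs, so $\kappa_1, \kappa_2 \in Z_j$.

Now choose $k'' \equiv k$ such that $K + j\pi < k'' \leq K + (j + 1)\pi$. Both $k''$ and $k'' + d_1 - 1$ are at least $K + j\pi$, so both premises remain valid when $k$ is replaced by $k''$. Hence $(A, k'', q, q', d)$ is valid and $\kappa \in Z_{j+1}$. The case of (Switch) is the same argument with one premise. \qed
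\end{proof}

\subsection{Witnesses are short}

We write $x \approx y$ if $x = y$, or if $x, y \geq T$ and $x \equiv y$. This equivalence relation on $\mathbb{N}$ has $T + \pi$ classes. A valid summary $(A, k, q, q', d)$ is \emph{tight} if there is no valid summary $(A, k, q, q', d')$ with $d' < d$ and $k + d' \approx k + d$.

\begin{lemma}
\label{lm:tight}
In any proof of a tight summary, all summaries are tight.
\end{lemma}

\begin{proof}
We show that a conclusion is not tight if one of its premises is not. This is clear for (Switch). Consider (Push), with the notation of that rule.

Suppose that the second premise is not tight. Then $d_2$ can be replaced by some $d'_2 < d_2$ with $d'_2 \equiv d_2$ and $k + d_1 - 1 + d'_2 \geq T$. The new conclusion shows that the old one is not tight.

Suppose that the first premise is not tight. Then $d_1$ can be replaced by some $d'_1 < d_1$ with $d'_1 \equiv d_1$ and $k + d'_1 \geq T$. By Lemma \ref{lm:stable}, $(B, k + d'_1 - 1, r, q', d'_2)$ is valid for some $d'_2 \leq d_2$ with $d'_2 \equiv d_2$. We obtain a conclusion of length $d'_1 + d'_2 < d_1 + d_2$, and $k + d'_1 + d'_2 \approx k + d_1 + d_2$. \qed
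\end{proof}

The next lemma will bound the depth of a witness.

\begin{lemma}
\label{lm:depth}
Tight summaries have at most $M = N |Q|^2 (T + \pi)^2$ different lengths.
\end{lemma}

\begin{proof}
It suffices to show that $d = d'$ whenever $(A, k, q, q', d)$ and $(A, k', q, q', d')$ are tight, $k \approx k'$, and $k + d \approx k' + d'$. If $k = k'$, this is the definition of tightness. Otherwise, we have $k, k' \geq T$, $k \equiv k'$, and $d \equiv d'$. If, say, $d < d'$, then Lemma \ref{lm:stable} gives a valid summary $(A, k', q, q', d'')$ with $d'' < d'$ and $d'' \equiv d'$. This contradicts tightness. \qed
\end{proof}

On its own, Lemma \ref{lm:depth} would only give a doubly exponential bound, because proofs branch. We therefore bound their width as well.

Fix a proof of a tight summary with mask $0$. Let $(A_\nu, k_\nu, q_\nu, q'_\nu, d_\nu)$ be the summary at node $\nu$, and let $\lambda_\nu$ be the number of steps to a second premise on the path from the root to $\nu$. We set
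\[
s_\nu = \lambda_\nu + k_\nu, \qquad e_\nu = s_\nu + d_\nu .
\]
Intuitively, $\nu$ supplies the cells $s_\nu, \dots, e_\nu - 1$ of the final tape. The premise of a (Switch) node has the same interval as its conclusion. If $\nu$ is a (Push) node with premises $\nu_1$ and $\nu_2$, then $s_{\nu_1} = s_\nu$, $s_{\nu_2} = e_{\nu_1}$, and $e_{\nu_2} = e_\nu$.

A node is \emph{long} if its length is at least $T$, and \emph{short} otherwise. A long node is \emph{minimal} if none of its premises is long.

\begin{lemma}
\label{lm:width}
The proof has at most $|Q| \pi$ minimal long nodes.
\end{lemma}

\begin{proof}
Otherwise, two minimal long nodes $x \neq y$ satisfy $q'_x = q'_y$ and $e_x \equiv e_y$. Let $q$ be this common state. We are going to cut out the cells between $e_x$ and $e_y$.

Neither node is an ancestor of the other. Their closest common ancestor $z$ is thus a (Push) node, and we may assume that $x$ is in the subtree of its first premise $z_1$ and $y$ in the subtree of its second premise $z_2$. In particular, $e_x < e_y$.

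\smallskip
\noindent
\emph{Claim 1 (keeping a prefix).} For each node $\nu$ on the path from $x$ to $z_1$, the summary $(A_\nu, k_\nu, q_\nu, q, e_x - s_\nu)$ is valid.

This holds for $\nu = x$, and we proceed towards $z_1$. If the path enters $\nu$ from the premise of (Switch) or from the second premise of (Push), we apply the same rule to the summary given by the induction hypothesis, keeping the first premise in the latter case. If the path enters $\nu$ from the first premise, we need a new second premise, with mask
\[
k_\nu + (e_x - s_\nu) - 1 \geq d_x - 1 \geq N .
\]
By Lemma \ref{lm:erase}, we can take one of length $0$ from $q$ to $q$.

\smallskip
\noindent
\emph{Claim 2 (keeping a suffix).} For each node $\nu$ on the path from $y$ to $z_2$ and each $k \geq T - 1$ with $k \equiv e_y - \lambda_\nu$, there is a valid summary $(A_\nu, k, q, q'_\nu, d)$ with $d \leq e_\nu - e_y$ and $d \equiv e_\nu - e_y$.

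For $\nu = y$, we take $d = 0$ by Lemma \ref{lm:erase}. We then proceed towards $z_2$. By Lemma \ref{lm:stable}, it is enough to treat $k \geq T$ at each step. The case of (Switch) is immediate, so let $\nu$ be a (Push) node with premises $\nu_1$ and $\nu_2$.
\begin{itemize}
\item Suppose that the path comes from $\nu_2$. As first premise, we take $(A_{\nu_1}, k, q, q, 0)$, which is valid by Lemma \ref{lm:erase}. The induction hypothesis gives a second premise with mask $k - 1 \equiv e_y - \lambda_{\nu_2}$. It has a suitable length, as $e_{\nu_2} = e_\nu$.

\item Suppose that the path comes from $\nu_1$. The induction hypothesis gives a first premise $(A_{\nu_1}, k, q, q'_{\nu_1}, d_1)$ with $d_1 \leq e_{\nu_1} - e_y$ and $d_1 \equiv e_{\nu_1} - e_y$. The second premise must then have the mask
\[
k + d_1 - 1 \equiv e_{\nu_1} - \lambda_\nu - 1 = k_{\nu_2}.
\]
This mask is at least $T - 1$. So is $k_{\nu_2} = k_\nu + d_{\nu_1} - 1$, because $d_{\nu_1} \geq d_y \geq T$. Lemma \ref{lm:stable}, applied to the summary of $\nu_2$, gives a second premise of length $d_2 \leq e_\nu - e_{\nu_1}$ with $d_2 \equiv e_\nu - e_{\nu_1}$. We take $d = d_1 + d_2$.
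\end{itemize}

We now apply (Push) at $z$. Claim 1 gives a first premise of length $e_x - s_z \geq T$. The second premise must have the mask $k_z + (e_x - s_z) - 1$, which is at least $T - 1$ and is equal to $e_x - \lambda_{z_2} \equiv e_y - \lambda_{z_2}$. Claim 2 provides it. We obtain a valid summary $(A_z, k_z, q_z, q'_z, d')$ such that
\[
T \leq d' \leq d_z - (e_y - e_x) < d_z \quad \text{and} \quad d' \equiv d_z .
\]
Hence the summary of $z$ is not tight, which contradicts Lemma \ref{lm:tight}. \qed
\end{proof}

The two bounds combine as follows.

\begin{theorem}
\label{th:short}
Let $\pi$ be a period and $A$ a variable. If $\mathcal{A}$ accepts a word of $L(A, 0)$, then it accepts one of length at most $H = 2 |Q| \pi M T$. The bound $H$ is polynomial in $N$, $|Q|$, and $\pi$.
\end{theorem}

\begin{proof}
A shortest such word yields a tight summary $(A, 0, q, q', d)$, where $q$ is initial and $q'$ is final. Fix a proof of it, and assume that $d \geq T$, as there is nothing to show otherwise. By Lemma \ref{lm:width}, the long nodes are covered by at most $|Q| \pi$ paths from the root to a minimal long node. No (Pop) node is long, so $d$ is the sum of the lengths of the short premises of long nodes.

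Consider one of these paths. Its last node has at most two premises. At any other node, a short premise of positive length makes the length strictly decrease along the path. By Lemmas \ref{lm:tight} and \ref{lm:depth}, this happens at most $M - 1$ times. Each path thus contributes at most $(M + 1) T \leq 2MT$ to $d$. \qed
\end{proof}

\subsection{Regular reachability is in PSPACE}

\begin{theorem}
\label{th:upper}
Given a UPDS $\mathcal{P}$ and regular sets $\mathcal{C}$ and $\mathcal{X}$, we can decide in polynomial space whether $\post(\mathcal{P}, \mathcal{C}) \cap \mathcal{X} \neq \emptyset$. If this intersection is nonempty, it contains a configuration of length $2^{n^{O(1)}}$, where $n$ is the size of the input.
\end{theorem}

\begin{proof}
We apply Lemma \ref{lm:normal} and Theorem \ref{th:short} with $\pi = N!$. Then $\log H$ is polynomial in $n$, which proves the second statement.

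The algorithm guesses an initial state $q$ and a final state $q'$ of the automaton for $\code(\mathcal{X})$, as well as a length $d \leq H$, and then checks $(S, 0, q, q', d)$. A summary of length $0$ is checked by Lemma \ref{lm:erase}. For any other summary, the algorithm guesses the last rule of a proof and its premises:
\begin{itemize}
\item an instance of (Pop) is checked directly;
\item for (Switch), the premise replaces the current summary;
\item for (Push), a premise of least length is checked by a recursive call, after which the other premise replaces the current summary.
\end{itemize}
Some sequence of guesses succeeds if and only if the summary is valid. All masks and lengths are at most $H$, so a summary takes polynomial space. Each recursive call at least halves the length, so $O(\log H)$ summaries are stored at any time. We conclude by Savitch's theorem \cite{Savitch}, which gives NPSPACE $=$ PSPACE. \qed
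\end{proof}

\section{Regular reachability is PSPACE-hard}
\label{sec:lower}

A symbol of the final tape can certify that its position has a given residue modulo a small number. We want to perform exponentially many such checks. The obstacle is that a failed check may be overwritten and leave no trace. We overcome it by counting: the tape will have the expected length only if no check is missing.

\subsection{Token grammars}

A \emph{token} is a triple $\langle a, m, r \rangle$, where $a \in \{\lt, \lc, \#\}$, the modulus $m \geq 1$ is written in unary, and $r$ is a residue modulo $m$. A sequence of tokens is \emph{executed} from left to right, starting at some time $\tau \in \mathbb{N}$. Each token is either skipped or \emph{fires}. The token $\langle a, m, r \rangle$ may fire only if the current time is $r$ modulo $m$; it then emits $a$ and increases the time by one. An execution is \emph{perfect} if every token fires.

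A \emph{token grammar} is a context-free grammar over tokens that has no recursion and no empty right-hand side.

\begin{lemma}
\label{lm:token}
Given a token grammar $\mathcal{G}$, we can compute in polynomial time a UPDS with a single state $p$, a stack symbol $Z$, and an integer $h$ such that, for every $u \in \{\lt, \lc, \#\}^*$:
\begin{enumerate}
\item if $\lb^i u \in L([pZp], 0)$ for some $i$, then $u$ is emitted by an execution from time $0$ of a word of $\mathcal{G}$;
\item if $u$ is emitted by a perfect execution from time $0$ of a word of $\mathcal{G}$, then $\lb^h u \in L([pZp], 0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We write $\gamma \rightarrow w$ for the rule $(p, \gamma) \rightarrow (p, w)$, and identify $\gamma$ with the variable $[p \gamma p]$. The only pop rules are $a \rightarrow \varepsilon$ for $a \in \{\lt, \lc, \#, \lb, \diamond\}$, and no other rule reads these five symbols.

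For each letter $a$ and modulus $m$ of a token, we introduce symbols $D_{a,m,j}$, where $j$ ranges over the residues modulo $m$, with the rules
\[
D_{a,m,j} \rightarrow D_{a,m,j-1} \, \diamond \qquad \text{and} \qquad D_{a,m,0} \rightarrow a .
\]
The footprints of $D_{a,m,j}$ are the words $\diamond^i a$ with $i \equiv j \pmod m$. A word of $L(D_{a,m,j}, k)$ without $\diamond$ is thus either $\varepsilon$ or $a$, and $a$ belongs to this language if and only if $k \equiv j \pmod m$.

We may assume that the right-hand sides of $\mathcal{G}$ have length at most two. Let $h$ be one more than the number of its nonterminals, and let $S_0$ be its start symbol. For each nonterminal or token $X$ and each $1 \leq \ell \leq h$, we introduce a symbol $(X, \ell)$. The rules are
\[
\begin{array}{ll}
(X, \ell) \rightarrow (Y, \ell) & \text{ for a production } X \rightarrow Y, \\
(X, \ell) \rightarrow (Y_2, \ell + 1) \, (Y_1, \ell) & \text{ for a production } X \rightarrow Y_1 Y_2 \text{ and } \ell < h, \\
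(X, \ell) \rightarrow D_{a, m, h + r - \ell} & \text{ for a token } X = \langle a, m, r \rangle .
\end{array}
\]
As $\mathcal{G}$ has no recursion, the condition $\ell < h$ excludes no derivation from $(S_0, 1)$. Finally, we add $B_1 \rightarrow \lb$, $B_i \rightarrow B_{i-1} \lb$ for $1 < i \leq h$, and $Z \rightarrow (S_0, 1) \, B_h$. The only footprint of $B_h$ is $\lb^h$, hence
\[
L(Z, 0) = \lb^h \cdot L((S_0, 1), h - 1),
\]
and $\lb$ does not occur in the second factor.

Let us say that $(X, \ell)$ \emph{starts at time} $\tau \geq 0$ if its mask is $h + \tau - \ell$. Then $(S_0, 1)$ starts at time $0$. Suppose that $(X, \ell)$ starts at time $\tau$ and uses a production $X \rightarrow Y_1 Y_2$. By (\ref{eq:push}), $(Y_1, \ell)$ starts at time $\tau$ and contributes a word $u_1$, after which $(Y_2, \ell + 1)$ starts at time $\tau + |u_1|$. A token $\langle a, m, r \rangle$ that starts at time $\tau$ can contribute $a$ if and only if $\tau \equiv r \pmod m$, and the only other word without $\diamond$ that it may contribute is $\varepsilon$. Both statements follow by induction on derivations. \qed
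\end{proof}

\subsection{Encoding quantified formulas}

Let $\Phi = \mathsf{Q}_1 x_1 \dots \mathsf{Q}_n x_n \, \varphi$ be a quantified Boolean formula, where $n \geq 1$ and $\varphi$ is a conjunction of $s \geq 1$ nonempty clauses. Deciding whether $\Phi$ is true is PSPACE-complete \cite{SM}.

Let $m_1 < m_2 < \dots$ be the primes, and let $\Pi = m_1 \cdots m_n$. We store the value of $x_j$ in the residue of the time modulo $m_j$. Let $0 < z_j < \Pi$ be congruent to $1$ modulo $m_j$, and to $0$ modulo $m_i$ for all $i \leq n$ other than $j$. For $x \geq 1$, repeated doubling gives a nonterminal $\Pad(x)$ with $O(\log x + 1)$ productions that derives only the word $\langle \lt, 1, 0 \rangle^x$.

The $i$-th clause has a nonterminal $K_i$. It has a production $K_i \rightarrow \langle \lt, m_j, i \rangle$ for each literal $x_j$ of the clause, and a production $K_i \rightarrow \langle \lt, m_j, i - 1 \rangle$ for each literal $\neg x_j$. For $1 \leq j \leq n$, we add
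\[
\begin{array}{ll}
F_{n+1} \rightarrow K_1 \cdots K_s \, \Pad(s\Pi - s), & \\
F_j^0 \rightarrow F_{j+1} \, \Pad(\Pi), & \quad F_j^1 \rightarrow \Pad(z_j) \, F_{j+1} \, \Pad(\Pi - z_j), \\
F_j \rightarrow F_j^0 \mid F_j^1 \ \text{ if } \mathsf{Q}_j = \exists, & \quad F_j \rightarrow F_j^0 F_j^1 \ \text{ if } \mathsf{Q}_j = \forall .
\end{array}
\]
By downward induction on $j$, all the words derived from $F_j$ have the same length, which is a multiple of $\Pi$. Let $\Lambda$ be this length for $F_1$. It can be computed in binary in polynomial time.

\begin{lemma}
\label{lm:qbf}
The formula $\Phi$ is true if and only if some word derived from $F_1$ has a perfect execution from time $0$.
\end{lemma}

\begin{proof}
Let $\alpha_1, \dots, \alpha_{j-1} \in \{0, 1\}$. Let $\tau$ be congruent to $\alpha_i$ modulo $m_i$ for $i < j$, and to $0$ modulo $m_i$ for $j \leq i \leq n$. We prove by downward induction on $j$ that some word of $F_j$ has a perfect execution from time $\tau$ if and only if $\mathsf{Q}_j x_j \dots \mathsf{Q}_n x_n \, \varphi$ is true under $\alpha$.
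\begin{description}
\item[Basis:] for $j = n + 1$, the token of $K_i$ is reached at time $\tau + i - 1$. It can fire if and only if its literal is true under $\alpha$. Padding tokens can always fire.
\item[Induction step:] $F_j^0$ starts $F_{j+1}$ at time $\tau$, which encodes $x_j = 0$, and $F_j^1$ starts it at time $\tau + z_j$, which encodes $x_j = 1$. A perfect execution of $F_j^0$ takes a multiple of $\Pi$ steps, so it preserves all the residues. Hence an existential quantifier requires one of the two values to succeed, and a universal quantifier requires both. \qed
\end{description}
\end{proof}

It remains to enforce a perfect execution. Let $g$ be the least integer such that $m_1 \cdots m_g > \Lambda$; it is polynomial in the size of $\Phi$. For each residue $r$ modulo $g + 1$, the start symbol has the production
\[
S_0 \rightarrow F_1 \; \langle \#, g + 1, r \rangle \; \langle \lc, m_1, \Lambda + 1 \rangle \cdots \langle \lc, m_g, \Lambda + g \rangle \; \langle \#, g + 1, r \rangle .
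\]
The resulting token grammar is computable in polynomial time.

\begin{lemma}
\label{lm:count}
If an execution from time $0$ of a word of $S_0$ emits $\lt^x \# \lc^y \#$, then it is perfect.
\end{lemma}

\begin{proof}
Both tokens labelled $\#$ fire, at times $x$ and $x + y + 1$. Hence $g + 1$ divides $y + 1$. Since $y \leq g$, we get $y = g$, and all the tokens labelled $\lc$ fire. The $i$-th one does so at time $x + i$, so $x \equiv \Lambda \pmod{m_i}$ for all $i \leq g$. As $0 \leq x \leq \Lambda < m_1 \cdots m_g$, it follows that $x = \Lambda$. \qed
\end{proof}

We apply Lemma \ref{lm:token} to this grammar, and consider the fixed regular set
\[
\mathcal{X}_0 = \{ \langle p, w, \varepsilon \rangle \mid w \in \# \, \lc^* \, \# \, \lt^* \, \lb^* \}.
\]
If $\mathcal{X}_0$ is reachable from $\langle p, \varepsilon, Z \rangle$, then $\Phi$ is true, by (\ref{eq:root}) and Lemmas \ref{lm:token}, \ref{lm:count}, and \ref{lm:qbf}. Conversely, if $\Phi$ is true, a perfect execution of a word of $F_1$ extends to a perfect execution of a word of $S_0$, with $r = \Lambda \bmod (g + 1)$. It emits $\lt^\Lambda \# \lc^g \#$, so $\mathcal{X}_0$ is reachable. Together with Theorem \ref{th:upper}, this proves our main result:

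\begin{theorem}
\label{th:main}
The regular reachability problem for UPDSs is PSPACE-complete. It remains PSPACE-hard for UPDSs with one control state, one starting configuration, and the fixed target set $\mathcal{X}_0$.
\end{theorem}

In these instances, every reachable configuration of $\mathcal{X}_0$ has length at least $\Lambda \geq 2^n$. The bound on witnesses in Theorem \ref{th:upper} therefore has the right form.

\section{Single configurations and tests}
\label{sec:cons}

\subsection{Reachability of one configuration is P-complete}

\begin{theorem}
\label{th:single}
Given a UPDS $\mathcal{P}$, a regular set $\mathcal{C}$, and a configuration $c$, deciding whether $c \in \post(\mathcal{P}, \mathcal{C})$ is P-complete.
\end{theorem}

\begin{proof}
Let $n = |\code(c)|$, and let $\mathcal{A}$ be the automaton with states $0, \dots, n$ that accepts only $\code(c)$. We have to decide whether $(S, 0, 0, n, n)$ is valid. A proof of this summary only involves summaries with $k + d \leq n$. There are polynomially many of them, and we find the valid ones by applying the three rules until saturation.

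For hardness, we reduce from the monotone circuit value problem, which is P-complete \cite{Goldschlager}. Given a circuit with $n$ gates of fan-in two, inputs included, we use one state $p$, a symbol for each gate, and a symbol $\bot$. A true input can be popped, and a false input has no rule. An OR gate can be switched to either argument, and an AND gate is replaced by both. We add the rule $(p, \bot) \rightarrow (p, \bot \bot)$. The output gate $o$ can be removed from the lower stack if and only if it is true, and this uses at most $n$ cells above $\bot$. Hence $\langle p, \varepsilon, o \bot \rangle \Rightarrow \langle p, \varepsilon, \bot^{n+1} \rangle$ if and only if $o$ is true. \qed
\end{proof}

\subsection{$\post$ and $\pre$ are in LOGCFL}

LOGCFL is the class of languages that reduce in logarithmic space to a context-free language. By a theorem of Ruzzo \cite{Ruzzo}, it is also the class of languages accepted by alternating Turing machines in logarithmic space with accepting computation trees of polynomial size. It is included in P and in $\mathrm{DSPACE}(\log^2 n)$, so its languages are deterministic context-sensitive.

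\begin{theorem}
\label{th:logcfl}
For every fixed UPDS $\mathcal{P}$ and every fixed regular set $\mathcal{C}$, the languages $\code(\post(\mathcal{P}, \mathcal{C}))$ and $\code(\pre(\mathcal{P}, \mathcal{C}))$ are in LOGCFL.
\end{theorem}

\begin{proof}
Let $\code(c)$ be the input and $n$ its length.

For $\post$, we use the summaries of the proof of Theorem \ref{th:single}; the grammar is now fixed. An alternating machine stores one summary, guesses a rule, and checks its premises universally. It decides the summaries of length $0$ from the fixed table of the values $\eta(A)$. Choose a proof in which no summary occurs twice on a branch. Its branches have polynomial length, and its nodes of positive length lie on at most $n$ branches, one for each letter. The computation tree thus has polynomial size.

For $\pre$, we have to decide whether $\post(\mathcal{P}, \{c\})$ meets $\mathcal{C}$. The automaton $\mathcal{A}$ for $\code(\mathcal{C})$ is fixed. We apply Lemma \ref{lm:normal} to $\{c\}$, so that the loading states form a chain of length $O(n)$ whose rules can be read off the input. Call a variable \emph{loading} if its first state is a loading state.

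The last state of a variable with a derivation tree is the target of a pop rule, so it is not a loading state. Hence $N = O(n)$, and the number $N_0$ of non-loading variables does not depend on $c$. The productions of non-loading variables involve only non-loading variables. A production of a loading variable has at most one loading variable on its right-hand side, and the first state of that variable comes later in the chain. Therefore no cycle of the dependency graph contains a loading variable, and the constant $N_0!$ is a period. By Theorem \ref{th:short}, the bound $H$ is polynomial in $n$.

The machine guesses a summary $(S, 0, q, q', d)$ with $q$ initial, $q'$ final, and $d \leq H$. It checks it as above, except that it uses the table of $\eta$ only for non-loading variables. Again, choose a proof without repetition on any branch. Its nodes of positive length lie on at most $H$ branches, and its loading variables lie on a single branch. The machine visits only these nodes and their premises, so the computation tree has polynomial size. \qed
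\end{proof}

\subsection{Testing the upper stack is undecidable}

In Theorem \ref{th:main}, the upper stack is inspected only at the two ends of a run. The result does not extend to inspections along the run.

\begin{theorem}
\label{th:undec}
Given a UPDS, a configuration $c$, a control state $p$, and a regular set $\mathcal{Y}$, it is undecidable whether some run from $c$ reaches state $p$ while staying in $\mathcal{Y}$. This holds even if $\mathcal{Y}$ only requires the upper stack to be empty in some control states and nonempty in some others.
\end{theorem}

\begin{proof}
By switching through a dedicated state, the system can test whether its upper stack is empty or nonempty. Let $k$ be the length of the upper stack. We give each stack symbol two marker bits and define three routines, each of which restores the lower stack.
\begin{description}
\item[Probing:] set the first bit of the top symbol, and push unmarked symbols as long as the upper stack is nonempty. Then pop back to the marked symbol and clear its bit. This preserves $k$. By counting the pushes, the control state learns $k \bmod 6$.
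\item[Incrementing:] do the same, with one more push once the upper stack is empty. This turns $k$ into $k + 1$.
\item[Multiplying by $a/b$,] where $a \geq b$ are constants and $b$ divides $k$: set the second bit of the top symbol, and push $k$ unmarked symbols as above. Pop them again, calling the incrementing routine $a - b$ times after every $b$ of these pops. Then clear the bit. This turns $k$ into $k + (a - b)k/b = ak/b$.
\end{description}
We encode two counters $x$ and $y$ by $k = 2^x 3^y 5^z$, where $z$ is irrelevant, and start with $k = 1$. Multiplying by $2$ or $3$ increments a counter, multiplying by $5/2$ or $5/3$ decrements it, and probing tests it for zero. We can thus simulate two-counter machines, whose halting problem is undecidable \cite{Minsky}. \qed
\end{proof}

\section{Applications}
\label{sec:app}

Three uses of UPDSs are proposed in \cite{PDT}, where they are handled by approximation. On the UPDS model of a program, Theorem \ref{th:upper} answers each of the following questions exactly, in polynomial space.

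\begin{description}
\item[Stack overflow detection.] The initial upper stack consists of a guard symbol $\top$, which no rule uses, followed by a given word of filler symbols. An overflow occurs if and only if the regular set $P \times (\Gamma \setminus \{\top\})^* \times \Gamma^*$ is reachable.

\item[Reading the upper stack.] An instruction at control point $p$ can find the value $a$ in the $i$-th cell above the stack pointer, for $i$ given in unary, if and only if the regular set $\{p\} \times \Gamma^* a \Gamma^{i-1} \times \Gamma^*$ is reachable.

\item[Changing the stack pointer.] Suppose that an instruction at control point $p$ moves the stack pointer over $i$ cells of the upper stack, again with $i$ in unary. The configurations for which the new lower stack would lie in a given regular language form a regular set. We can thus decide whether the first execution of this instruction can produce such a stack.
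\end{description}

\section{Related work}
\label{sec:rel}

The closest work is that of Pommellet et al. \cite{PDT}, to whom the model, the reduction to one starting configuration, and the applications above are due. Theorems \ref{th:single} and \ref{th:logcfl} strengthen their results on $\post$, and the latter also covers $\pre$. Their under-approximation relies on the bounded-phase analysis of multi-stack systems \cite{TMP,Seth}; our results need no bound on the number of phases.

For ordinary PDSs, $\pre$ and $\post$ preserve regularity and are computable in polynomial time \cite{BEM,EHRS}. Regular conditions on the stack can even be checked along a run \cite{EKS}. Theorems \ref{th:main} and \ref{th:undec} show how the upper stack changes both facts.

\emph{Grammar-controlled vector addition systems} thread a counter through a derivation tree, much as we thread the mask. Leroux et al. \cite{LST} proved that coverability is decidable for them in dimension one, and Bizi\`ere and Czerwi\'nski \cite{BC} proved the same for reachability. We do not use these results: our rule (Pop) distinguishes a zero mask from a positive one, and such tests are not part of that model. Englert et al. \cite{Englert} proved PSPACE-hardness of coverability in dimension one, even for acyclic systems. Our lower bound also unfolds an exponentially large computation from a grammar without recursion, but it has no counter updates at its disposal.

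Several tools that we use are classical. The encoding of truth assignments by residues modulo primes goes back to Stockmeyer and Meyer \cite{SM}, and was used for one-counter processes by G\"oller and Lohrey \cite{GL}. Checking the shorter premise first is a standard way to save space in context-free recognition, in the line of \cite{LSH,Ruzzo}. The encoding of counters by exponents in Theorem \ref{th:undec} is due to Minsky \cite{Minsky}.

\section{Conclusion}
\label{sec:conc}

We have shown that reachability between regular sets of configurations of a UPDS is PSPACE-complete, although neither $\post$ nor $\pre$ preserves regularity. The upper bound rests on an exponential bound on the length of witnesses, which we obtained by describing the final stack contents as footprints of derivation trees.

The same description shows that reachability of one configuration is P-complete, and that $\post$ and $\pre$ are in LOGCFL for a fixed system and a fixed regular set. Decidability is lost once the system may test whether its upper stack is empty. We leave open the complexity of regular reachability when the UPDS is fixed and both regular sets are part of the input.

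\end{document}
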